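# Global bounds on filter estimation under three stimulus protocols

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many trials are needed to recover the filters of a linear–nonlinear neuron. We assume that each filter carries at least a small amount $\epsilon$ of information under Gaussian white noise, that the mean firing probability lies in $[1/4,3/4]$, and that the unknown nonlinearity has Lipschitz constant at most $\Lambda$. Fix $\epsilon$, the stimulus dimension and the target accuracy, and let $\Lambda$ grow. Independent white noise then needs at least of order $\Lambda^{1/2}$ trials. For one filter, we show that the best possible number of trials is $\log\Lambda$, up to powers of $\log\log\Lambda$. The upper bound is attained by spike-triggered averaging with a sequence of white noise frames prepared in advance. The lower bound holds for every estimator and every closed-loop choice of stimuli. For two filters, every sequence prepared in advance needs at least of order $\Lambda^{1/2}$ trials. In closed loop, $\log^2\Lambda$ trials suffice for any fixed number of filters, again up to powers of $\log\log\Lambda$. These results measure how far designed stimuli can overcome Paninski's theorem that information alone does not bound the difficulty of filter estimation.

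## 1. Introduction

A physiologist who finds a strongly modulated cell expects to learn fairly quickly what modulates it. The usual setting for this expectation is the linear–nonlinear (LN) model,

$$p(\text{spike}\mid x)=F(x)=f(P_Kx). \tag{1}$$

Here $x$ is a $d$-dimensional stimulus, $P_K$ projects onto the $m$-dimensional span $K$ of the cell's filters, and $f$ is unknown. One can estimate $K$ by maximizing the information that a projection of the stimulus carries about the spikes (Paninski 2003, Sharpee *et al* 2004). It is natural to hope that this information also tells us how long the experiment has to run.

Paninski (2003, section 7) asked for global bounds over all neurons whose tuning exceeds a given level, and showed that this hope fails. By his theorem 10, no rate of convergence holds uniformly over the neurons whose information exceeds $\epsilon$. The proof, after Ritov and Bickel (1990), makes $f$ oscillate faster than the spacing between independently drawn stimuli. But experimenters need not draw stimuli independently. They can show nearly identical frames, or choose each frame in the light of the preceding spikes (Lewi *et al* 2009).

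This raises two questions. Does the obstruction survive when the stimuli are designed? If it does, how much does a rapidly varying $f$ cost?

We measure the roughness of $f$ by its Lipschitz constant $\Lambda$. Our main result is that, for one filter, the cost is $\log\Lambda$ up to powers of $\log\log\Lambda$. Thus the obstruction survives every design, but becomes exponentially weaker. Our second result is that feedback, which cannot remove this logarithm, gives an exponential saving when there are two filters. The table shows the worst-case number of trials over the class defined in section 2. Dimension, information and accuracy are fixed, and powers of $\log\log\Lambda$ are ignored.

| | Independent white noise | Open loop | Closed loop |
|---|---|---|---|
| One filter | at least $\Lambda^{1/2}$ | $\log\Lambda$ | $\log\Lambda$ |
| Two filters | at least $\Lambda^{1/2}$ | at least $\Lambda^{1/2}$ | between $\log\Lambda$ and $\log^2\Lambda$ |

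The recovery of functions of the form (1) from chosen inputs has been studied by Cohen *et al* (2012), Fornasier *et al* (2012) and, in a harder agnostic setting, Diakonikolas *et al* (2024). For noisy responses, the guarantees known to us depend polynomially on smoothness constants. The closest lower bound is due to De *et al* (2019), for the different problem of testing whether a Boolean function has just one filter. It is polynomial in the function's surface area for non-adaptive queries, and hence logarithmic for adaptive ones. Our two-filter example is a variant of their random strips. That route cannot give our main lower bound, since for estimating one filter the non-adaptive cost is itself nearly logarithmic.

## 2. Notation; outline

Information is always measured with $x$ standard normal on $\mathbb R^d$. Write $\bar F=EF(x)$. Following Paninski (2003), we use the $\phi$-divergence with $\phi(t)=t^2-1$, for which the information in a subspace $V$ is

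$$M(V)=\frac{\operatorname{var}E(F(x)\mid P_Vx)}{\bar F(1-\bar F)}.$$

Let $\mathcal F_m(\epsilon,\Lambda)$ be the class of neurons (1) with $\dim K=m$ such that $F$ is $\Lambda$-Lipschitz, $1/4\le\bar F\le3/4$, and

$$M(K)-M(V)\ge\epsilon\qquad\text{for all }V\subset K\text{ with }\dim V=m-1. \tag{2}$$

For $m=1$, condition (2) just says $M(K)\ge\epsilon$. In that case Shannon information would serve equally well, since it lies between $3M(K)/8$ and $M(K)$. In general, (2) implies

$$E\operatorname{var}(F(x)\mid P_Vx)\ge3\epsilon/16\qquad\text{for all such }V. \tag{3}$$

On trial $n$ the experimenter presents $x_n\in\mathbb R^d$ and records $s_n\in\{0,1\}$. Given the past and $x_n$, the probability that $s_n=1$ is $F(x_n)$. We compare three protocols:

- *Independent white noise:* the $x_n$ are i.i.d. standard normal.
- *Open loop:* the sequence is arbitrary, and possibly random, but is chosen before the experiment.
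- *Closed loop:* $x_n$ may also depend on $s_1,\dots,s_{n-1}$.

The error of an estimate $\hat K$ is its largest canonical angle with $K$. Let $N_{\rm iid}\ge N_{\rm open}\ge N_{\rm closed}$ be the least numbers of trials with which some design of the given type, and some estimator, achieve

$$P(\text{Error}(\hat K)\le\theta)\ge2/3\qquad\text{for every neuron in }\mathcal F_m(\epsilon,\Lambda).$$

Designs and estimators may use $m$, $\epsilon$, $\Lambda$ and $\theta$.

Throughout, $1\le m<d$, $0<\theta\le\pi/8$, $\Lambda\ge1$ and $0<\epsilon\le\epsilon_0$. The symbols $c,C,C_0,C_1,\epsilon_0$ denote positive absolute constants, of which $c$ and $C$ may change from line to line. We abbreviate

$$L=\log(\Lambda/\epsilon),\qquad\lambda=\log(L/\epsilon).$$

Section 3 records the white noise baseline. Section 4 constructs the two designs, and section 5 gives the lower bounds. Section 6 lists what remains open. All proofs are collected in the appendix.

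## 3. Independent white noise

We begin with a quantitative form of the argument behind Paninski's theorem 10. It is included only for comparison.

**Proposition 1 (White noise).** *If $m=1$ and $\Lambda\ge C_0$, then $N_{\rm iid}\ge c\Lambda^{1/2}$.*

The reason is the birthday problem. If $f$ is drawn independently on intervals of length about $1/\Lambda$, then the spikes look like coin flips until two stimuli project into the same interval.

## 4. Local spike-triggered averaging

The remedy is to make such coincidences happen on purpose. Fix a contrast matrix $0\prec\Sigma\preceq I$. A *block* of length $\ell$ consists of one frozen background $y\sim\mathcal N(0,I-\Sigma)$ and the stimuli

$$x_i=y+\Sigma^{1/2}z_i,\qquad i=1,\dots,\ell,$$

where the $z_i$ are independent and standard normal. Each frame is still standard white noise; only the dependence between frames has changed.

Define the local spike-triggered average (STA) and its mean by

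$$\hat v=\frac1\ell\sum_{i=1}^{\ell}s_iz_i,\qquad v_\Sigma=E(\hat v\mid y).$$

Also let $R(\Sigma)=E\operatorname{var}(F(x_1)\mid y)$ be the modulation that remains within a block. Local STAs have been measured in the retina (Goldin *et al* 2022). Their means are smoothed gradients, as used by Yuan *et al* (2023) and Diakonikolas *et al* (2024).

**Lemma 2 (Raising the contrast).** *For any $\Lambda$-Lipschitz neuron (1), we have $v_\Sigma\in\Sigma^{1/2}K$, $|v_\Sigma|\le1$ and $R(\Sigma)\le\Lambda^2\operatorname{trace}(P_K\Sigma)$. If $D\succeq0$ and $\Sigma'=\Sigma+\Sigma^{1/2}D\Sigma^{1/2}\preceq I$, then*

$$R(\Sigma')\le R(\Sigma)+E(v_\Sigma^tDv_\Sigma). \tag{4}$$

### 4.1. One filter, open loop

By the lemma, the cell is barely modulated at contrasts well below $\sqrt\epsilon/\Lambda$. At full contrast its modulation is at least of order $\epsilon$. Only $O(L)$ doublings separate these two contrasts. So, by (4), the squared length of the local STA averages at least $c\epsilon/L$ over the contrasts in between.

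This signal may be weak in many blocks or strong in a few. We therefore use both a few long blocks and many short ones, an allocation due to Levin (see Goldreich 2017). Each block receives a random isotropic contrast. The estimator $\hat K$ is the span of the local STA with the largest value of $\ell|\hat v|^2$.

**Theorem 3 (Upper bound: one filter).** *If $m=1$, then*

$$N_{\rm open}\le C\,\frac{(d+\lambda)\lambda^2L}{\epsilon\theta^2}.$$

*The bound is attained by a design in which every stimulus is standard normal.*

No asymmetry of $f$ is needed here, in contrast to the ordinary STA.

### 4.2. Several filters, closed loop

With two filters, fine structure along one can hide the other. At low contrast the second filter has almost no effect, while at high contrast the oscillations along the first average its effect away. We then need an anisotropic $\Sigma$, adapted to the cell.

We start from a very small contrast and repeat two steps. First, we find a direction nearly orthogonal to the local STAs. Second, we raise the contrast in that direction, which by (4) hardly increases $R$. We stop when $d-m$ directions have reached full contrast, and take $\hat K$ to be their orthogonal complement. The idea of stretching neighbourhoods along irrelevant directions comes from the structure-adaptive estimator of Hristache *et al* (2001).

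**Theorem 4 (Upper bound: $m$ filters).** *For every $m<d$, with $T=d\log(m\Lambda/(\epsilon\theta))$,*

$$N_{\rm closed}\le C\,\frac{m^2T^2}{\epsilon\theta^2}\log^4\frac{T}{\epsilon\theta}.$$

*The bound is again attained by a design in which every stimulus is standard normal.*

## 5. Lower bounds

One might expect feedback to improve greatly on theorem 3. A binary search among $L$ contrasts takes only $\log L$ steps. Our central result rules out any such shortcut. Like the other bounds in this section, it places no restriction on the amplitude or distribution of the stimuli.

**Theorem 5 (Closed-loop lower bound).** *If $m=1$ and $\Lambda\ge\epsilon^{-C_0}$, then*

$$N_{\rm closed}\ge c\,\frac{L}{\epsilon\lambda^4}.$$

In other words, for fixed $d$ and $\theta$ and $\Lambda$ in this range, the design of theorem 3 is optimal among all experiments up to a power of $\lambda$. Letting $\Lambda\to\infty$ extends Paninski's negative result to closed-loop experiments.

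The difficult neuron spreads its variance evenly over $J$ scales, where $J$ is of order $L/\lambda$. Each scale contributes a variance $r$ of order $\epsilon/J$. We compare it with a fictitious neuron that has the same scales but no preferred direction. With high probability, their response covariances differ by at most $r$ in every entry.

This is not yet enough. An adaptive experimenter can place each stimulus so that many of these small differences add with the same sign. We bound the accumulation by viewing the predicted response as a voltage in a tree of resistors. An entropy estimate for the current in this tree shows that the two predictions differ by only about $\sqrt r$, up to logarithms. About $1/r$ trials are therefore needed to tell the neurons apart.

In open loop, the same neuron also gives the dependence on dimension.

**Theorem 6 (Open-loop lower bound: one filter).** *If $m=1$ and $\Lambda\ge(d/\epsilon)^{C_0}$, then*

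$$N_{\rm open}\ge c\,\frac{dL}{\epsilon\log(dL/\epsilon)}.$$

Thus, for fixed $\theta$ and $\Lambda$ in this range, $N_{\rm open}$ equals $dL/\epsilon$ up to powers of its own logarithm. Dimension and roughness multiply.

Finally, the feedback in theorem 4 cannot be dispensed with.

**Theorem 7 (Open-loop lower bound: two filters).** *If $m=2$, $d\ge3$ and $\Lambda\ge C_0$, then $N_{\rm open}\ge c\Lambda^{1/2}$.*

Any closed-loop experiment with $N$ trials can be simulated in open loop with $2^N$ trials, by presenting every stimulus in its decision tree. Theorem 7 therefore also gives $N_{\rm closed}\ge c\log\Lambda$ for $m=2$ and large $\Lambda$, which completes the table.

## 6. Conclusion and directions for future work

Information is a poor guide to the length of an experiment with independent white noise. With designed stimuli it is a much better guide. For one filter the remaining cost is essentially one logarithm of the roughness, and no protocol avoids it. For several filters a power of the logarithm suffices, but already for two filters this requires feedback.

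Several gaps remain. We have not determined the powers of $\log\log\Lambda$ or the best dependence on $\theta$. The factor $d$ in theorem 6 is proved only in open loop. For two filters in closed loop, we do not know whether the cost is $\log\Lambda$, $\log^2\Lambda$ or something between. Our bounds also count trials rather than computation: the procedure of theorem 4 searches a net whose size is exponential in $m$. Lastly, real cells adapt to a frozen background, and model (1) ignores this.

## Appendix A. Proofs

We use two standard facts. First, let $k$ be uniform on the unit sphere of $\mathbb R^d$, and let $e$ be a fixed unit vector. Then $P(|\langle k,e\rangle|\le a)\le a\sqrt d$, and the line through $k$ lies within angle $\theta$ of a fixed line with probability at most

$$(\sin\theta)^{d-1}<0.4. \tag{A.1}$$

Second, the vectors $s_iz_i$ in a block are, given $y$, i.i.d. and sub-Gaussian with an absolute constant. Hence for a fixed subspace $W$, with probability at least $1-e^{-a}$,

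$$|P_W(\hat v-v_\Sigma)|\le C\sqrt{(\dim W+a)/\ell} \tag{A.2}$$

(see e.g. Vershynin 2018).

### A.1. Upper bounds

*Proof of lemma 2.* Let $G(y)=EF(y+\Sigma^{1/2}z)$. Gaussian integration by parts gives $v_\Sigma=\Sigma^{1/2}\nabla G(y)$, and $\nabla G\in K$. Cauchy–Schwarz gives $|v_\Sigma|\le1$. The Gaussian Poincaré inequality, $\operatorname{var}g(z)\le E|\nabla g(z)|^2$, gives the bound on $R(\Sigma)$.

For (4), write $y=y'+\Sigma^{1/2}D^{1/2}z'$, where $y'\sim\mathcal N(0,I-\Sigma')$ and $z'$ is an independent standard normal vector. By the law of total variance,

$$R(\Sigma')=R(\Sigma)+E\operatorname{var}(G(y)\mid y').$$

The Poincaré inequality in $z'$ bounds the last term by $E|D^{1/2}v_\Sigma|^2$. □

*Proof of theorem 3.* Let $J_0=\lceil\log_2(11\Lambda^2/\epsilon)\rceil$. Then $R(2^{-J_0}I)\le3\epsilon/32$, while $R(I)\ge3\epsilon/16$ by (3). Give each block the contrast $\Sigma=2^{-j}I$, with $j$ drawn independently and uniformly from $\{1,\dots,J_0\}$. Its mean local STA $v$ lies in $K$. Summing (4) over $j$, with $D=I$, gives

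$$E|v|^2\ge\kappa:=3\epsilon/(32J_0).$$

Let $H=\lceil\log_2(2/\kappa)\rceil\le C\lambda$. Since

$$E|v|^2\le2^{-H}+\sum_{q=1}^H2^{1-q}P(|v|^2>2^{-q}),$$

some $q\le H$ satisfies $P(|v|^2>2^{-q})\ge\kappa2^q/(4H)$.

For each $q=1,\dots,H$, present $n_q$ independent blocks of length $\ell_q$, where

$$n_q=\lceil12H/(\kappa2^q)\rceil,\qquad\ell_q=\lceil2^q(2\rho/\sin\theta)^2\rceil,\qquad\rho=C\sqrt{d+\lambda}.$$

With probability at least $1-e^{-3}$, some block has $\sqrt\ell\,|v|\ge2\rho/\sin\theta$. There are at most $e^{C\lambda}$ blocks. So, by (A.2), with probability at least $0.9$ all of them satisfy $\sqrt\ell\,|\hat v-v|\le\rho$.

On these two events, the selected block has $\sqrt\ell\,|\hat v|\ge\rho/\sin\theta$, and its $\hat v$ is within $\rho/\sqrt\ell$ of $K$. The error is therefore at most $\theta$. The number of trials is $\sum_qn_q\ell_q\le CH^2\rho^2/(\kappa\theta^2)$. □

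*Proof of theorem 4.* Put

$$\eta=\tfrac3{16}\epsilon\sin^2\theta,\qquad T_0=d+d\log_2(2m\Lambda^2/\eta),\qquad\delta=\eta/(54T_0).$$

Start from $\Sigma=\eta I/(2m\Lambda^2)$, so that $R(\Sigma)\le\eta/2$.

At any stage let $V$ be the range of $I-\Sigma$. If $\dim V=m$, stop and output $\hat K=V$. Otherwise take a subspace $W\subset V$ of dimension $m+1$, and choose a unit vector $u\in W$ as described below. Replace $\Sigma$ by $\Sigma+\gamma\Sigma^{1/2}uu^t\Sigma^{1/2}$, where $\gamma\in(0,1]$ is as large as possible subject to the result being $\preceq I$.

If $\gamma=1$, then $\det\Sigma$ doubles. If $\gamma<1$, then $\dim V$ falls. It never rises, and it falls by at most one in each round. Since $\det\Sigma\le1$, there are at most $T_0$ rounds.

We choose $u$ so that, with high probability,

$$E\langle u,v_\Sigma\rangle^2\le27\delta, \tag{A.3}$$

where the expectation is over a fresh background. Let $H=\lceil\log_2(1/\delta)\rceil$, $\rho_q=2^{-q/2}$ and $\pi_q=2^q\delta/H$. Fix a $\rho_H$-net of the unit sphere of $W$ with at most $e^{CmH}$ points. For each $q=1,\dots,H$, present $\lceil CmH/\pi_q\rceil$ blocks of length $\lceil C(m+H)2^q\rceil$. Choose any net point $u$ that satisfies $|\langle u,\hat v\rangle|\le2\rho_q$ in every block of every stage $q$. If there is none, choose $u$ arbitrarily.

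Given the earlier rounds, the following statements hold together with probability at least $1-1/(3T_0)$:

1. Every block of stage $q$ has $|P_W(\hat v-v_\Sigma)|\le\rho_q$.
2. For every net point $u'$ and every $q$ with $P(|\langle u',v_\Sigma\rangle|>3\rho_q)>\pi_q$, some block of stage $q$ has $|\langle u',v_\Sigma\rangle|>3\rho_q$.

Both follow from union bounds, using (A.2) for the first and $m\le T_0\le2^H$ for both.

The space $W$ contains a unit vector orthogonal to $\Sigma^{1/2}K$. By statement 1, the nearest net point passes the test. The chosen $u$ has $|\langle u,v_\Sigma\rangle|\le3\rho_q$ in every block of stage $q$. So statement 2 gives $P(|\langle u,v_\Sigma\rangle|>3\rho_q)\le\pi_q$ for every $q$, and

$$E\langle u,v_\Sigma\rangle^2\le9\rho_H^2+\sum_{q=1}^H9\rho_{q-1}^2\pi_q\le27\delta.$$

Thus (A.3) holds in all rounds with probability at least $2/3$. By (4), the final contrast then has $R(\Sigma)\le\eta$. In a block with this contrast, $P_{V^\perp}x$ is independent of $(y,P_Vx)$. Hence

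$$E\operatorname{var}(F\mid P_Vx)=E\operatorname{var}(F\mid P_Vx,y)\le R(\Sigma)\le\eta.$$

It remains to turn this into a bound on the angle. Suppose $\text{Error}(V)=\beta>0$. There is a unit vector $w\perp V$ with $P_Kw=e\sin\beta$, where $e\in K$ is a unit vector. Observing $P_{w^\perp}x$ reveals the coordinates of $x$ in $K\cap e^\perp$, one Gaussian variable with correlation $\cos\beta$ with $\langle e,x\rangle$, and further variables independent of all these. By the Hermite expansion, that variable explains at most a fraction $\cos^2\beta$ of the variance of any function of $\langle e,x\rangle$. So (3) gives

$$\eta\ge E\operatorname{var}(F\mid P_{w^\perp}x)\ge\tfrac3{16}\epsilon\sin^2\beta,$$

and $\beta\le\theta$. Each round uses at most $Cm^2H^4/\delta$ trials, and $T_0\le CT$. □

### A.2. The multiscale neuron

This construction serves for theorems 5 and 6. Put $\Pi=dL/\epsilon$, and assume $N\le\Pi$ and $\Lambda\ge(d/\epsilon)^{C_0/2}$. Let $Q=\lceil\Pi^8\rceil$, and let $J$ be the largest integer with $Q^{2J+1}\le\Lambda$. For $C_0$ large,

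$$1\le J\le L,\qquad J\ge cL/\log\Pi.$$

Set $r=C_1\epsilon/J$. We choose $C_1$ large and then $\epsilon_0$ small, so that $Jr\le1/2$.

*The neuron.* Draw $k$ uniformly from the unit sphere and $U$ uniformly from $[0,1]$. With independent standard normal variables $\xi_{j,a}$, define

$$S(t)=\sqrt r\sum_{j=1}^J\xi_{j,\lfloor Q^{2j}(t+U)\rfloor}.$$

Let $f=\Phi(S)$, where $\Phi$ is the normal distribution function, with one modification. On the last fraction $1/Q$ of each interval of level $J$, which we call a *ramp*, interpolate linearly to the value on the next interval. Then $F(x)=f(\langle k,x\rangle)$ is $\Lambda$-Lipschitz.

Consider the averages of $\Phi(S(t))$ and $(\Phi(S(t))-1/2)^2$ over a standard normal $t$. Their means are $1/2$ and at least $cJr$, respectively. Their variances are at most $Q^{-2}$, because different intervals of level 1 are independent. The ramps have expected Gaussian mass $1/Q$. Since $Q\ge\epsilon^{-8}$, the Chebyshev and Markov inequalities show that $F\in\mathcal F_1(\epsilon,\Lambda)$ with probability at least $0.99$. A procedure meeting the requirement of section 2 therefore succeeds on this random neuron with probability at least $0.66$.

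*The ideal experiment.* Generate

$$Z_n=S(\langle k,x_n\rangle)+\zeta_n,\qquad s_n=1\{Z_n>0\},$$

with independent standard normal $\zeta_n$. This can be coupled to agree with the real experiment until a stimulus hits a ramp.

*Two families of cells.* Draw an independent $U'$ uniformly from $[0,1]^d$. For $1\le j\le J$, define

$$A_j(x)=\lfloor Q^{2j-1}(x+U')\rfloor,\qquad B_j(x)=\lfloor Q^{2j}(\langle k,x\rangle+U)\rfloor,$$

where the first integer part is taken in each coordinate. The $A$-cells are cubes and the $B$-cells are slabs. For given stimuli, put

$$\Gamma_{il}=r\sum_j1\{B_j(x_i)=B_j(x_l)\},\qquad\Gamma'_{il}=r\sum_j1\{A_j(x_i)=A_j(x_l)\}.$$

Thus $\Gamma$ is the covariance of the $S(\langle k,x_i\rangle)$, given $k$ and $U$. Likewise $\Gamma'$ is the covariance of the Gaussian field $S'$ built in the same way on the cubes.

Write $\Delta$ for the difference between two stimuli. Call a set of stimuli *bad of the first kind* if any of the following occurs:

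- some pair has $|\langle k,\Delta\rangle|<Q^{-1/2}|\Delta|$;
- for some $j$, a pair with $|\Delta|\le\sqrt d\,Q^{-2j-1}$ is separated by $B_j$;
- some stimulus hits a ramp.

Call it *bad of the second kind* if, for some $j$, a pair with $|\Delta|\le Q^{-2j+1/2}$ is separated by $A_j$. Otherwise call it *good*.

The first kind involves only $(k,U)$, and the second only $U'$. For $N$ fixed stimuli, a union bound shows that each kind has probability at most

$$3N^2J\sqrt{d/Q}\le3\epsilon/J. \tag{A.4}$$

On a good set, two stimuli in the same $B_j$-cell have $|\Delta|\le Q^{-2j+1/2}$, and so lie in the same $A_j$-cell. Two in the same $A_{j+1}$-cell have $|\Delta|\le\sqrt d\,Q^{-2j-1}$, and so lie in the same $B_j$-cell. Hence the partitions

$$A_1,\ B_1,\ A_2,\ B_2,\ \dots,\ A_J,\ B_J$$

of the stimuli successively refine one another. In particular,

$$0\le\Gamma'_{il}-\Gamma_{il}\le r. \tag{A.5}$$

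*Prediction on a tree.* Take a finite rooted tree with nonnegative edge resistances. Give each edge an independent centred normal increment, with variance equal to its resistance. Give each vertex the sum of the increments on its path from the root. Suppose we observe the values $Z_i$ at certain leaves, called terminals, which are attached by unit resistors. The Gaussian density is proportional to $\exp(-\text{energy}/2)$, which gives two standard facts (Lyons and Peres 2016, chapter 2).

(i) The conditional mean at a vertex is $\sum_ib_iZ_i$. Here $b_i$ is the share of a unit current, injected at that vertex, that leaves through terminal $i$ when the root and all terminals are earthed. In particular $b_i\ge0$ and $\sum_ib_i\le1$.

(ii) If $\Omega$ is the covariance of the terminals, then $g^t\Omega^{-1}g$ is the least energy of a potential that equals $g$ on the terminals and $0$ at the root.

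Both $I+\Gamma$ and $I+\Gamma'$ arise from such trees. Let $\sigma_n^2(\Gamma)$ be the variance of $Z_n$ given $Z_1,\dots,Z_{n-1}$ when $Z\sim\mathcal N(0,I+\Gamma)$. Suppose that $\Gamma$ arises from a tree, and let $\tilde\Gamma$ be any covariance matrix. Using the weights in (i) as a trial predictor under $\tilde\Gamma$ gives

$$\sigma_n^2(\tilde\Gamma)\le\sigma_n^2(\Gamma)+4\max_{i,l}|\tilde\Gamma_{il}-\Gamma_{il}|. \tag{A.6}$$

### A.3. The closed-loop lower bound

*Proof of theorem 5.* Restricting $k$ to a known plane makes the other stimulus coordinates irrelevant, so we may take $d=2$. Suppose $1\le N\le cL/(\epsilon\lambda^4)$ with $c$ small. Then $Nr\le1/2$.

Fix a design and an estimator. Let $\mathbb P$ be the law of the ideal experiment, and let $\mathbb P'$ be its law when $S'$ replaces $S$. Under $\mathbb P$ the data are independent of $U'$. Under $\mathbb P'$ they are independent of $(k,U)$.

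Let $\tau$ be the first $n$ for which $\{x_1,\dots,x_n\}$ is bad, with $\tau=N+1$ if there is none. The *record* consists of $k$, $U$, $U'$, the experimenter's random numbers, and $Z_1,\dots,Z_{\tau-1}$. We shall show that the Kullback–Leibler divergence between its two laws satisfies

$$\mathrm{KL}\le CNr\log^3(1/r). \tag{A.7}$$

*Step 1: the two predictions.* Condition on $k$, $U$, $U'$ and the random numbers. Given the past, $Z_n$ is normal under each law. Its means $\mu_n,\mu_n'$ and variances $\sigma_n^2,\sigma_n'^2\in[1,2]$ are given by the usual formulae for the realized stimuli, since each stimulus is a function of earlier observations. By the chain rule,

$$\mathrm{KL}\le\sum_{n=1}^N\mathbb E\Big[1\{n<\tau\}\Big(\tfrac12(\mu_n-\mu_n')^2+(\sigma_n^2-\sigma_n'^2)^2\Big)\Big]. \tag{A.8}$$

For $n<\tau$, (A.5) and (A.6) give $|\sigma_n^2-\sigma_n'^2|\le4r$.

Fix $n<\tau$. A subscript $<$ will denote restriction to indices below $n$. Put

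$$\alpha=(I+\Gamma_<)^{-1}Z_<,\qquad b=(I+\Gamma'_<)^{-1}(\Gamma'_{in})_{i<n},\qquad h(i)=\sum_{l<n}(\Gamma'_{il}-\Gamma_{il})\alpha_l.$$

Then $\mu_n=\sum_{l<n}\Gamma_{nl}\alpha_l$ and $\mu_n'=b^t(I+\Gamma_<)\alpha$. Set $h(0)=0$ and $b_0=1-\sum_{1\le i<n}b_i$. Subtracting the two means gives

$$\mu_n'-\mu_n=\sum_{i=0}^{n-1}b_i\,(h(n)-h(i)). \tag{A.9}$$

For a set $D$ of past indices, write $\alpha(D)=\sum_{l\in D}\alpha_l$. Let $D_j(i)$ consist of the indices $l<n$ for which $x_l$ shares the $A_j$-cell of $x_i$ but not its $B_j$-cell. Since the partitions are nested,

$$h(i)=r\sum_{j=1}^J\alpha(D_j(i)),\qquad1\le i\le n. \tag{A.10}$$

*Step 2: sums of residuals.* Let $g_1,g_2,\dots\in\{0,1\}$ be any sequence in which $g_l$ is determined before $Z_l$ is observed. Define

$$X_n=g_<^t(I+\Gamma_<)^{-1}Z_<,\qquad V_n=g_<^t(I+\Gamma_<)^{-1}g_<\le N.$$

The Cholesky factorization expresses $X_n$ as a sum of the innovations $Z_l-\mu_l$, $l<n$, with predictable coefficients. The sum of the conditional variances of its terms is $V_n$. So $\exp(aX_n-a^2V_n/2)$ has $\mathbb P$-mean one for every real $a$. Averaging over a standard normal $a$ (the method of mixtures; de la Peña *et al* 2004) gives

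$$\mathbb E\exp\frac{X_n^2}{2(1+V_n)}\le\sqrt{1+N}.$$

Apply this, for all $p,q\le N$ and $j\le J$, to

$$g_l=1\{l\ge p,\ A_j(x_l)=A_j(x_p)\}\,\big(1-1\{l\ge q,\ B_j(x_l)=B_j(x_q)\}\big).$$

Let $\Xi$ be the maximum of $X_n^2/(1+V_n)$ over all $n,p,q,j$. Since $N,J\le1/r$, Jensen's inequality gives

$$\mathbb E\,\Xi\le2\log\big(N^3J\sqrt{1+N}\big)\le C\log(1/r). \tag{A.11}$$

Each set $D=D_j(i)$ is described by one of these sequences: take $p$ and $q$ to be the first trials in the two cells concerned. By (A.5), $\|\Gamma'_<-\Gamma_<\|\le Nr\le1/2$, so $I+\Gamma_<\succeq\frac12(I+\Gamma'_<)$. Therefore

$$\alpha(D)^2\le\Xi\,\big(1+2\cdot1_D^t(I+\Gamma'_<)^{-1}1_D\big)\le3N\,\Xi. \tag{A.12}$$

*Step 3: following the current.* Build a tree whose vertices are a root $0$, all cells at all levels that contain one of $x_1,\dots,x_n$, and terminals $1,\dots,n-1$. Its edges are as follows:

- each $A_1$-cell is joined to the root by a resistance $r$;
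- each $A_j$-cell, $j\ge2$, is joined to its $B_{j-1}$-cell by a resistance $r$;
- each $B_j$-cell is joined to its $A_j$-cell by a resistance $0$;
- terminal $i$ is joined to the $B_J$-cell of $x_i$ by a resistance $1$.

This tree represents $S'$ and its noisy observations. By (i), $(b_0,\dots,b_{n-1})$ is the exit distribution of a unit current injected at the $B_J$-cell of $x_n$.

Generate the exit by following the current. At each vertex, choose among the branches ahead in proportion to their conductances to earth. Consider the path that ends at exit $i$, and number its cells $t=1,\dots,t_*$. Let $G_t$ be the total conductance ahead at cell $t$, and let $p_t$ be the probability of the branch taken. Then $b_i=\prod_tp_t$.

We have $G_1\ge1/(Jr)\ge1$, because of the path to the root. Shorting all edges between cells gives $G_t\le N+1/r\le2/r$. If $r_t\in\{0,r\}$ is the resistance between cells $t$ and $t+1$, the series law gives

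$$p_tG_t=\frac{G_{t+1}}{1+r_tG_{t+1}}.$$

Take logarithms and sum over $t$. Since $\log(1+a)\ge a/2$ on $[0,2]$,

$$\tfrac12\sum_{t<t_*}r_tG_{t+1}\le\log(2/r)+\log(1/b_i).$$

Between consecutive $A$-cells the path crosses a resistance $r$, and $G_t$ cannot increase across a resistance $0$. So, with $\sum_A$ denoting a sum over the $A$-cells of the path,

$$\sum\nolimits_ArG_t\le2+\sum_{t<t_*}r_tG_{t+1}.$$

Also $\sum_t(1-p_t)\le\log(1/b_i)$. The inequality $2\sqrt{aa'}\le a+a'$ now yields

$$\sum\nolimits_A\sqrt{r(1-p_t)G_t}\le1+\log(2/r)+\tfrac32\log(1/b_i). \tag{A.13}$$

*Step 4: comparing the predictions.* Expand $h(n)-h(i)$ by (A.10), for an exit $i\ge1$ with $b_i>0$. The levels at which $x_n$ and $x_i$ share a $B$-cell cancel. At most one level has a shared $A$-cell but different $B$-cells. By (A.12), it contributes at most $2r\sqrt{3N\Xi}$.

Every remaining term belongs to a distinct $A$-cell $t$ which the path crosses straight upwards or straight downwards. The same is true of every term when $i=0$. For such a term, $D$ is exactly the set of terminals on the branches not taken at $t$. These branches have total conductance $(1-p_t)G_t$.

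In (ii), use the potential that is harmonic on these branches and zero at $t$ and everywhere else. This gives

$$1_D^t(I+\Gamma'_<)^{-1}1_D\le(1-p_t)G_t.$$

If $D$ is nonempty, then $(1-p_t)G_t\ge1/(1+Jr)\ge1/2$. So in all cases (A.12) gives

$$\alpha(D)^2\le4\,\Xi\,(1-p_t)G_t.$$

Insert these bounds into (A.9). Apply (A.13) and the entropy bound $\sum_ib_i\log(1/b_i)\le\log N$. Since $Nr\le1/2$, we obtain

$$|\mu_n-\mu_n'|\le C\sqrt{r\,\Xi}\,\log(1/r).$$

Together with (A.8) and (A.11), this proves (A.7).

*Step 5: conclusion.* We have $r\le C\epsilon\lambda/L$ and $\log(1/r)\le\lambda$. So, for $c$ small, (A.7) and Pinsker's inequality put the two laws of the record within total variation distance $0.1$.

Let $\mathcal E$ be the event that the experiment either stops with badness of the first kind, or runs to the end and has error at most $\theta$. This event is determined by the record. Under $\mathbb P'$ the data are independent of $(k,U)$, so (A.1) and (A.4) give $\mathbb P'(\mathcal E)\le0.4+3\epsilon$. Under $\mathbb P$ the data are independent of $U'$, so badness of the second kind has probability at most $3\epsilon$.

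The real experiment therefore succeeds with probability at most

$$\mathbb P(\mathcal E)+3\epsilon\le0.5+6\epsilon<0.66.$$

By section A.2, the procedure does not meet the requirement of section 2. □

### A.4. Open-loop lower bounds

*Proof of theorem 6.* We may assume $N\le\Pi$. Use the neuron of section A.2, and condition on the experimenter's random numbers, so that the stimuli are fixed. Fix a value of $U'$ for which they are not bad of the second kind.

The entries of $\Gamma'-\Gamma$ never exceed $Jr$ in absolute value. So (A.4) and (A.5) give $E\max_{i,l}|\Gamma_{il}-\Gamma'_{il}|\le2r$. With $\bar\Gamma=E\Gamma$, it follows that $E\max_{i,l}|\Gamma_{il}-\bar\Gamma_{il}|\le4r$.

The vector $Z$ has covariance $I+\bar\Gamma$, and the Gaussian has the largest entropy for a given covariance. Hence, by (A.6), the mutual information satisfies

$$I(k,U;Z)\le\frac12E\log\frac{\det(I+\bar\Gamma)}{\det(I+\Gamma)}=\frac12\sum_{n=1}^NE\log\frac{\sigma_n^2(\bar\Gamma)}{\sigma_n^2(\Gamma)}\le8Nr.$$

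This bound persists after averaging over the random numbers.

A procedure meeting the requirement of section 2 succeeds in the ideal experiment with probability at least $0.66-3\epsilon\ge0.6$. If the data were independent of $k$, it would succeed with probability at most $0.4^{d-1}$, by (A.1). By data processing, $8Nr$ is at least the divergence between Bernoulli laws with parameters $0.6$ and $0.4^{d-1}$. That divergence is at least $cd$. Thus $N\ge cd/r\ge cdL/(\epsilon\log\Pi)$. □

*Proof of proposition 1.* Let $w=1/\lfloor\Lambda/2\rfloor$, draw $k$ uniformly, and put

$$f(t)=\tfrac12+\tfrac14\,\xi_{\lfloor t/w\rfloor}\sin(2\pi t/w),$$

with independent random signs $\xi_a$. This function is $\Lambda$-Lipschitz and takes values in $[1/4,3/4]$. It is at least $5/8$ on a third of $[0,1]$, and at most $3/8$ on another third. The neuron therefore lies in $\mathcal F_1(\epsilon_0,\Lambda)$.

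Two of the projected stimuli share an interval of the grid with probability at most $N^2w$. If none do, the spikes are independent fair coins, given $k$ and the stimuli. By (A.1), the probability of success is at most $0.4+N^2w$. □

*Proof of theorem 7.* Keep the same $w$. Let $(k_1,k_2)$ be a uniformly random orthonormal pair in a fixed three-dimensional subspace, and write $t=\langle k_1,x\rangle$ and $u=\langle k_2,x\rangle$. With independent phases $\xi_a$, uniform on $[0,2\pi)$, put

$$F(x)=\tfrac12+\tfrac14\sin(2\pi t/w)\cos(\xi_{\lfloor t/w\rfloor}+u).$$

This function is $\Lambda$-Lipschitz and takes values in $[1/4,3/4]$.

We first check (2), for every choice of phases. Let $e=e_1k_1+e_2k_2$ be a unit vector, and let $x+se$ be the result of resampling the coordinate $\langle e,x\rangle$. Then

$$E\operatorname{var}(F\mid P_{K\cap e^\perp}x)=\tfrac12E(F(x+se)-F(x))^2.$$

The density of $(t,u,s)$ is bounded below on $[0,1]\times[0,2\pi]\times[1,2]$, uniformly in $e$. Integrating the squared difference over $u$ gives a constant multiple of

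$$a^2+a'^2-2aa'\cos\varphi, \tag{A.14}$$

where $a=\sin(2\pi t/w)$ and $a'=\sin(2\pi(t+se_1)/w)$. The phase difference $\varphi$ equals $se_2$ whenever $t$ and $t+se_1$ share a grid interval.

Suppose $|e_1|<w/4$. Then half of each grid interval stays within that interval after the shift. On this half $|\cos\varphi|\le0.6$, so (A.14) is at least $0.4a^2$, and its integral is at least $c$.

Suppose instead $|e_1|\ge w/4$. Bound (A.14) below by $(|a|-|a'|)^2$. Its integral over $t$ is $\psi(se_1/w)$, where $\psi$ is a fixed continuous periodic function vanishing only on $\frac12\mathbb Z$. The function $\kappa\mapsto\int_1^2\psi(s\kappa)\,ds$ is continuous and positive for $|\kappa|\ge1/4$, and has a positive limit at infinity. It is therefore at least $c$. Thus $F\in\mathcal F_2(\epsilon_0,\Lambda)$.

Now fix the stimuli, which we may project onto the three-dimensional subspace. For each occupied grid interval $a$, let $x^{(a)}$ be its first stimulus, and put $\xi_a'=\xi_a+\langle k_2,x^{(a)}\rangle$ modulo $2\pi$. Given $(k_1,k_2)$, these are again independent uniform phases. Compare $F$ with

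$$F_0(x)=\tfrac12+\tfrac14\sin(2\pi t/w)\cos\xi'_{\lfloor t/w\rfloor}.$$

At a stimulus $x_i$ in interval $a$, the two firing probabilities differ by at most $|x_i-x^{(a)}|$. In three dimensions, $\langle k_1,\Delta\rangle$ is uniform on $[-|\Delta|,|\Delta|]$. So the two spike sequences can be coupled to differ with probability at most

$$\sum_{l<i}|x_i-x_l|\;P\big(|\langle k_1,x_i-x_l\rangle|\le w\big)\le N^2w.$$

Under $F_0$, given $k_1$ and the data, $K$ is a uniformly random plane through $k_1$. Any two such planes within $\theta$ of $\hat K$ are within $2\theta$ of each other. They therefore make up a fraction at most $4\theta/\pi\le1/2$ of these planes. The probability of success under $F$ is thus at most $1/2+N^2w$, and reaching $2/3$ requires $N\ge c\Lambda^{1/2}$. □
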